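\documentclass[letterpaper,10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{probl}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ex}[1]{\mathbb{E}\left[ #1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[ #1\right]}

\title{Non-Asymptotic Connectivity of Random Graphs\\ by Counting Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random graphs are a standard model for networks of agents with unreliable links. Bjorkman, Hale, Lamkin, Robinson, and Thompson gave a lower bound on the probability that a random subgraph of a fixed graph is connected, in terms of the edge probability and the degree sequence. Their proof analyzes order statistics of randomly sampled Laplacian eigenvalues. This paper obtains the same theorem from a count of connected components and one application of the Cauchy--Schwarz inequality to the vertex degrees. No eigenvalue is estimated. The argument also gives more: whenever the original bound guarantees connectivity with probability $1-\epsilon$, for a single graph or a union of graphs, the probability is in fact at least $1-\epsilon^2$.
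\end{abstract}

\section{Introduction}\label{sec:intro}
Distributed control and optimization algorithms typically need the agents' communication graph, or the union of these graphs over a window of time, to be connected \cite{mesbahi10}. If links fail at random, then this requirement holds only with some probability. A designer needs an estimate of that probability for the network at hand, whose size and link reliability are given.

Bjorkman, Hale, Lamkin, Robinson, and Thompson \cite[Theorem~4.2]{bjorkman19} provided such an estimate for graphs formed by keeping each edge of a connected graph independently with probability~$p$. Theirs is the only proof of it that we know. It draws $N$ random samples from the Laplacian spectrum and bounds the expected minimum sample in two ways: from above by conditioning, and from below by an order-statistic inequality of Arnold and Groeneveld \cite{arnold79}. Comparing the two gives a lower bound on the mean of the algebraic connectivity $\lambda_2$. An upper bound on the second moment of $\lambda_2$ and the Paley--Zygmund inequality then give the theorem. Earlier work of Hale \cite{hale17} used the same two inequalities when the underlying graph is complete.

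Our proof works with the degrees $X_1,\ldots,X_n$ of the random graph. The sum $\sum_i X_i/(X_i+1)$ is always at most $n-1$, and it is at most $n-2$ if the graph is disconnected. The Cauchy--Schwarz inequality bounds its expectation from below, and hence bounds the probability of disconnection from above. This replaces the sampling, the conditioning, the order-statistic inequality, and both moment estimates for $\lambda_2$. The one computation that we share with \cite{bjorkman19} is that of the first two moments of a binomial variable.

The ingredients are standard, and our contribution is to observe that they suffice. Counting components by giving each vertex the reciprocal of its component's size is a well-known device, used for example by Chazelle, Rubinfeld, and Trevisan \cite{chazelle05}. The weights $1/(X_i+1)$ are familiar from the Caro--Wei bound on the independence number \cite{caro79,wei81}. Our Cauchy--Schwarz step is a counterpart for degrees of the classical inequality $(\tr M)^2\le \rank(M)\tr(M^2)$ for real symmetric matrices; see \cite{alon09} for other uses of that inequality.

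Related work estimates the probability of connectivity by other means. Alon \cite{alon95} assumes that every cut has a large expected number of surviving edges, and Tropp \cite[Section~5.3.3]{tropp15} applies the matrix Chernoff inequality to Erd\H{o}s--R\'enyi graphs. Those methods give much smaller failure probabilities for large, well-connected graphs. They use heavier tools, however, and they do not address the degree-sequence bound that is our subject.

Section~\ref{sec:review} fixes notation and states the bound to be proved. Section~\ref{sec:degrees} establishes the inequality for degrees, and Section~\ref{sec:main} deduces the theorem and its version for unions. Section~\ref{sec:specific} works out two families of graphs, and Section~\ref{sec:conclusion} concludes.

\section{Graph-Theoretic Background and Problem Statement}\label{sec:review}
This section recalls the terminology and the random graph model, and then states the problem.

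\subsection{Basic Graph Theory}
All graphs are simple and undirected, with vertex set $\{1,\ldots,n\}$ and $n\ge2$. The Laplacian of a graph is the symmetric matrix $L$ with $x^{\top}Lx=\sum(x_i-x_j)^2$, where the sum runs over the edges. Its kernel consists of the vectors that are constant on each component. Its second-smallest eigenvalue $\lambda_2$ is therefore positive exactly when the graph is connected \cite{fiedler73}. We need this fact only to match the notation of \cite{bjorkman19}, and ``$\lambda_2>0$'' may be read as ``connected'' throughout.

\subsection{Random Graphs}
\begin{defn}[\cite{bjorkman19}]
Let $G$ be a connected graph and let $p\in(0,1)$. We write $\hat G\in\mathcal G(G,p)$ for the random graph on the vertices of $G$ that retains each edge of $G$ independently with probability $p$. \hfill$\triangle$
\end{defn}

Let $G$ have $m$ edges and degrees $d_1,\ldots,d_n$. Set
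\begin{equation}\label{eq:abS}
a=2mp,\qquad b=4mp-2mp^2+p^2\sum_{i=1}^n d_i^2,\qquad S=\sqrt{(n-1)b-a^2},
\end{equation}
and, for integers $N\ge2$,
\[
R(N,n)=1-\left(\frac{n-2}{n-1}\right)^{N-1}.
\]
Then $b>0$ and $0<R(N,n)\le1$. The quantity $S$ is the one denoted $S(m,n,p,\underline d)$ in \cite{bjorkman19}. Lemma~\ref{lem:key} will show that its radicand is positive.

\subsection{Problem Statement}
The bound in \cite[Theorem~4.2]{bjorkman19} is
\begin{equation}\label{eq:B}
B(G,p)=\max_{N\ge2}\frac{\left(\max\left\{0,\;aR(N,n)-S\sqrt{N-1}\right\}\right)^2}{(n-1)\,R(N,n)^2\,b}.
\end{equation}
We omit $N=1$, for which the quotient reads $0/0$. Since $S>0$, the numerator vanishes for all large $N$, so the maximum is attained.

\begin{probl}\label{prob:main}
Show by elementary means that $\Prob{\lambda_2(\hat G)>0}\ge B(G,p)$ for every connected graph $G$, every $p\in(0,1)$, and $\hat G\in\mathcal G(G,p)$. \hfill$\diamond$
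\end{probl}

\section{Component Counts from Random Degrees}\label{sec:degrees}
Let $X_i$ be the degree of vertex $i$ in $\hat G\in\mathcal G(G,p)$, and let
\[
f=\Prob{\hat G\text{ is disconnected}}.
\]
We first relate $f$ to the degrees.

\begin{lem}\label{lem:count}
We have
\[
\Ex{\sum_{i=1}^n\frac{X_i}{X_i+1}}\le n-1-f.
\]
\end{lem}
\emph{Proof:}
In a component with $s$ vertices, every degree is at most $s-1$. That component therefore contributes at most $s\cdot\frac{s-1}{s}=s-1$ to the sum. Hence the sum is at most $n-1$ when $\hat G$ is connected, and at most $n-2$ otherwise.
\hfill$\blacksquare$

The Cauchy--Schwarz inequality now turns this into a bound on $f$.

\begin{lem}\label{lem:key}
We have $a^2\le b\,(n-1-f)$. Equivalently, $S^2\ge bf$, and in particular $S^2>0$.
\end{lem}
\emph{Proof:}
The variable $X_i$ is binomial, with mean $pd_i$ and variance $p(1-p)d_i$. Since $\sum_i d_i=2m$,
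\[
\Ex{\sum_{i=1}^n X_i}=a,\qquad
\Ex{\sum_{i=1}^n X_i(X_i+1)}=\sum_{i=1}^n\left(p(1-p)d_i+p^2d_i^2+pd_i\right)=b.
\]
Apply the Cauchy--Schwarz inequality to the sum and the expectation together, and then use Lemma~\ref{lem:count}:
\begin{equation}\label{eq:CS}
a^2\le\Ex{\sum_{i=1}^n X_i(X_i+1)}\,\Ex{\sum_{i=1}^n\frac{X_i}{X_i+1}}\le b\,(n-1-f).
\end{equation}
Finally, $f\ge(1-p)^m>0$, because $\hat G$ may have no edges.
\hfill$\blacksquare$

\section{Probability of Connectivity for Random Graphs and Their Unions}\label{sec:main}
What remains is to compare Lemma~\ref{lem:key} with the expression in \eqref{eq:B}. We do this for a single graph and then pass to unions.

\subsection{Solution to Problem \ref{prob:main}}

\begin{thm}\label{thm:main}\emph{(Solution to Problem~\ref{prob:main})}
For every connected graph $G$ on $n\ge2$ vertices, every $p\in(0,1)$, and $\hat G\in\mathcal G(G,p)$,
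\[
\Prob{\lambda_2>0}\ge\max_{N\ge2}\frac{\left(\max\left\{0,\;2mpR(N,n)-S\sqrt{N-1}\right\}\right)^2}{(n-1)R(N,n)^2\left(4mp-2mp^2+p^2\sum_{i=1}^n d_i^2\right)}=B(G,p).
\]
Moreover, $\Prob{\lambda_2=0}\le\left(1-B(G,p)\right)^2$.
\end{thm}
\emph{Proof:}
Fix $N\ge2$ and write $R=R(N,n)$. Bernoulli's inequality gives
\[
R^2\le R=1-\left(1-\frac1{n-1}\right)^{N-1}\le\frac{N-1}{n-1},
\]
so $\sqrt{N-1}\ge R\sqrt{n-1}$. Lemma~\ref{lem:key} gives $a\le\sqrt{(n-1)b}$ and $S\ge\sqrt{bf}$. Therefore
\[
aR-S\sqrt{N-1}\le R\sqrt{(n-1)b}\,\left(1-\sqrt f\right).
\]
The right side is non-negative, so it also bounds the maximum of $0$ and the left side. Squaring, dividing by $(n-1)R^2b$, and maximizing over $N$, we obtain
\begin{equation}\label{eq:chain}
B(G,p)\le\left(1-\sqrt f\right)^2\le1-\sqrt f\le1-f=\Prob{\lambda_2>0}.
\end{equation}
Both assertions follow from \eqref{eq:chain}.
\hfill$\blacksquare$

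This completes the proof of \cite[Theorem~4.2]{bjorkman19}. For computations, Lemma~\ref{lem:key} is better used directly.

\begin{rem}\label{rem:direct}
Lemma~\ref{lem:key} says that
\begin{equation}\label{eq:direct}
\Prob{\lambda_2>0}\ge1-\frac{S^2}{b}=\frac{4m^2p}{2m(2-p)+p\sum_{i=1}^n d_i^2}-(n-2),
\end{equation}
which requires no search over $N$. The inequalities in \eqref{eq:chain} used only $0\le f\le1$ and $bf\le S^2$, so they also hold with $\min\{1,S^2/b\}$ in place of $f$. Thus the bound \eqref{eq:direct} is strictly larger than $B(G,p)$ whenever $B(G,p)>0$.

Both bounds are informative only for dense graphs. Indeed, $\sum_i d_i^2\ge4m^2/n$ gives $b\ge a+a^2/n$. The right side of \eqref{eq:direct} can therefore be positive only if the expected average degree $a/n$ exceeds $n/2-1$. \hfill$\lozenge$
\end{rem}

\subsection{Unions of Random Graphs}
Put $\hat p(T)=1-(1-p)^T$. The next result is \cite[Theorem~4.4]{bjorkman19}, with the same waiting time and with $\epsilon^2$ in place of $\epsilon$ as the failure probability.

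\begin{thm}\label{thm:union}
Let $\epsilon\in(0,1)$, and suppose that
\[
T^*=\min\left\{T\ge1: B\big(G,\hat p(T)\big)\ge1-\epsilon\right\}
\]
exists. For every $T\ge T^*$, the union of $T$ independent graphs from $\mathcal G(G,p)$ is connected with probability at least $1-\epsilon^2$.
\end{thm}
\emph{Proof:}
Each edge of $G$ is missed by all of the first $T^*$ graphs with probability $(1-p)^{T^*}$, independently of the other edges. The union of those graphs thus has distribution $\mathcal G(G,\hat p(T^*))$. By Theorem~\ref{thm:main}, it is disconnected with probability at most $\epsilon^2$. Adding further edges preserves connectivity.
\hfill$\blacksquare$

\section{Results for Specific Graphs}\label{sec:specific}
We evaluate \eqref{eq:direct} for the two families considered in \cite{bjorkman19}. Both are regular. For a $d$-regular graph $G$ we have $a=ndp$ and $b=ndp\,(dp+2-p)$, so \eqref{eq:direct} becomes
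\begin{equation}\label{eq:regular}
\Prob{\lambda_2>0}\ge2-\frac{n(2-p)}{dp+2-p}.
\end{equation}
For a union of $T$ independent graphs, replace $p$ by $\hat p(T)$.

\subsection{Complete Graph}
For $G=K_n$, taking $d=n-1$ in \eqref{eq:regular} gives
\[
\Prob{\lambda_2>0}\ge1-\frac{2(n-1)(1-p)}{(n-2)p+2}.
\]
The failure probability guaranteed here is of order $1-p$ as $p\to1$. By Remark~\ref{rem:direct}, the corresponding quantity $1-B(K_n,p)$ is at least of order $\sqrt{1-p}$.

\subsection{Complete Graph Minus a Cycle}
Let $n\ge5$, and let $G=K_n\setminus C_n$ be obtained from $K_n$ by deleting the edges of a Hamiltonian cycle. Taking $d=n-3$ in \eqref{eq:regular} gives
\[
\Prob{\lambda_2>0}\ge1-\frac{2(n-2)(1-p)+2}{(n-4)p+2}.
\]

\section{Conclusion}\label{sec:conclusion}
The connectivity bound of \cite{bjorkman19} follows from the fact that a vertex has fewer neighbors than its component has vertices, together with the Cauchy--Schwarz and Bernoulli inequalities. The same argument removes the parameter $N$ and squares the guaranteed failure probability. The edge distribution enters \eqref{eq:CS} only through the two degree moments $a$ and $b$, so that inequality also applies to unequal or dependent link failures once those moments are known.

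\end{document}
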